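# On the Cost of Random Sampling: A Dichotomy for Families of Parametric Curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** A program receives the coefficients of a polynomial curve and must return a parameter distributed according to arc-length. How many operations does it need in the worst case, preprocessing included? We answer this for every semialgebraic family of curves defined over $\mathbb Q$, with fixed degree bound and ambient dimension, in the BSS model with square roots, real constants and uniform draws. If the length is a semialgebraic function on the family, a bounded number of operations gives an exact sample. Otherwise, as already happens for parabolic arcs, total variation error $2^{-\ell}$ costs $\Theta(\log\ell)$ operations, with constants depending on the family. The main point is the lower bound: the probabilities produced by a short program satisfy a small linear differential equation, while the reciprocal of a transcendental length is far from satisfying one.

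## 1 Introduction

Let $\gamma:I=[-1,1]\to\mathbb R^n$ be a non-constant polynomial curve. Sampling it by arc-length means producing a random $\mathfrak t\in I$ with density
$$\varphi_\gamma=\frac{\|\gamma'\|_2}{L(\gamma)},\qquad L(\gamma)=\int_I\|\gamma'\|_2 .$$
Chalkis, Katsamaki and Tonelli-Cueto [CKT] study this problem in the Blum–Shub–Smale (BSS) model. They start from the premise that exact sampling is impossible because the arc-length is not elementary. That observation obstructs inverse transform sampling, but says nothing about programs that combine several random numbers. We determine when the premise holds for programs of bounded cost, and how large the unavoidable error is.

### 1.1 Why should the curve be an input?

For a single curve, a BSS program can store $L(\gamma)$ as a constant. A general-purpose sampler cannot, and if the curve changes between calls, preprocessing cannot be amortized. So we give the curve as an input and count every operation.

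It is not clear that such a sampler has to compute $L(\gamma)$. A bounded number of random operations already produces events of transcendental probability, such as a random point falling under the graph of the speed. A lower bound must exclude every trick of this kind.

### 1.2 The cost of sampling: state of the art

The sampler of [CKT] reaches error $2^{-\ell}$ on a curve of degree $d$ with $O(\ell^3(1+\log d\mathtt C)^3d^3\mathtt C^3)$ on-line operations, where $\mathtt C$ is a condition number. For fixed $n$ and $d$, truncated rejection sampling needs $O(\ell)$ operations in total.

The acceptance-complement method of Kronmal and Peterson [KP], recently revisited by Devroye [Dev], is exact and has bounded cost, but generally needs the normalizing constant. Sometimes it does not. Greaves [Gr] avoids evaluating the gamma function by writing $1/\Gamma(a)$ as an expectation; see [Dev, §4].

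Existing lower bounds count other resources, such as random bits [DG]. We know of no earlier bound growing with $\ell$ for the number of arithmetic operations in our problem.

### 1.3 Contributions

Let $\mathcal C_{n,d}$ be the set of non-constant polynomial curves in $\mathbb R^n$ of degree at most $d$. A *family* is a subset $A\subseteq\mathcal C_{n,d}$ given by a Boolean combination of polynomial inequalities over $\mathbb Q$ in the coefficients. Let $T_A(\ell)$ be the least worst-case cost of a sampler with error at most $2^{-\ell}$ on all of $A$ (Definition 2.1).

**Theorem 1.1.** *Let $A\subseteq\mathcal C_{n,d}$ be a family.*

1. *If $L|_A$ is semialgebraic (over $\mathbb R$), then $A$ has an exact sampler of finite cost.*
2. *Otherwise $T_A(\ell)=\Theta(\log\ell)$ as $\ell\to\infty$.*

*The family $\mathcal C_{n,d}$ is in the second case whenever $n,d\ge2$.*

So in the second case, the best error achievable with $T$ operations is $2^{-2^{\Theta(T)}}$. The lower bound allows the program and its real constants to depend on $\ell$. The upper bound is attained by one program for each $(n,d)$ and involves no condition number.

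### 1.4 Related problems and methods

Curves with algebraic arc-length are studied in [SF, ST]. Our criterion concerns only the total length, as a function on the family.

As in Ben-Or's lower bounds [BO], we introduce one variable per operation. We then replace his count of connected components by the size of a differential equation. Volumes of semialgebraic sets are known to satisfy such equations [Oa, LMS], and singly exponential bounds for rational integrals appear in [BLS]. Lemma 4.1 uses the counting argument of Bernstein and Lipshitz [Be, Li].

Harris and Sibuya [HS] proved that if $f$ and $1/f$ both satisfy linear differential equations over $\mathbb C(a)$, then $f'/f$ is algebraic. Proposition 5.2 is a quantitative counterpart for lengths. Its combination of multiplicity estimates with integrality comes from transcendence theory; compare [Bi].

The upper bound uses Borchardt means as developed in [Du, LT, Ki]; see [EK] for the inverse problem of evaluating theta functions. Our work there is to make the cost uniform near degenerate curves.

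### Notation

We write $q_\gamma=\|\gamma'\|_2^2$. Implied constants may depend on $n$, $d$ and $A$. An *operator of size $N$* is a non-zero real operator $P=\sum_{i+j\le N}c_{ij}a^i\partial_a^j$. It is *normalized* if $\max|c_{ij}|=1$.

### Organization of the paper

Section 2 fixes the model, and §3 proves part 1 of Theorem 1.1. The lower bound occupies §4 and §5, and the upper bound §6. Examples follow in §7 and conclusions in §8.

## 2 What does a sampler cost?

### 2.1 The model

**Definition 2.1.** A *sampler of cost $T$* is a finite tree of depth at most $T$. Each inner node does one of the following:

- load a coefficient of $\gamma$ or a real constant;
- draw an independent uniform number in $[0,1]$;
- apply $+,-,\times,/$ or $\sqrt{\ }$ to earlier values;
- branch on whether an earlier value is negative, zero or positive.

Each leaf outputs an earlier value $\mathfrak t$. The sampler has *error at most $\varepsilon$ on $A$* if, for every $\gamma\in A$, the run is almost surely defined and
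$$\sup_{B\text{ Borel}}\Big|\mathbb P(\mathfrak t\in B)-\int_{B\cap I}\varphi_\gamma\Big|\le\varepsilon .$$

The first $T$ steps of a BSS program with square roots and uniform draws unfold into such a tree, of depth $O(T)$.

### 2.2 Two growth estimates

We use freely quantifier elimination, cell decomposition, curve selection and Hardt's triviality theorem [BCR]. In particular, membership in a fixed semialgebraic set is decidable at bounded cost. We also use the following form of the Łojasiewicz inequality.

**(G)** If $f$ and $h\ge2$ are continuous semialgebraic functions and the sublevel sets of $h$ are compact, then $|f|\le h^{O(1)}$.

The corresponding fact for abelian integrals is classical. We include the version we need.

**Lemma 2.2.** *Let $p_u$ be a continuous semialgebraic family of squarefree complex polynomials of fixed positive degree. Let $c_u$ be a continuously varying relative homology class on $y^2=p_u(t)$, with semialgebraic endpoints. Let $h(u)$ be the maximum of $2$ and the moduli of the coefficients of $p_u$, of the inverses of its leading coefficient and discriminant, and of the $t$-coordinates of the endpoints. Then, for each fixed $j\geq 0$,*
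$$\Big|\int_{c_u}t^j\,dt/y\Big|\le h(u)^{O(1)}.$$

*Proof.* By Hardt's theorem, after a finite partition, $c_u$ is represented by a semialgebraic family of chains. Retract them radially into a disc of radius $h^{O(1)}$ containing the roots and the endpoints. Their projections to the $t$-plane meet almost every line a bounded number of times. By Crofton's formula, they have length $O(\rho)$ in any disc of radius $\rho$.

The roots are $h^{-O(1)}$-separated, so $|p_u(t)|\ge h^{-O(1)}\operatorname{dist}(t,p_u^{-1}(0))$. Summing over dyadic annuli around the roots gives the bound. ∎

## 3 Sampling when the length is known

This section applies the method of [KP]. Let $\lambda>0$ satisfy $|L(\gamma)/\lambda-1|\le\varepsilon\le1/2$, and put $f=\sqrt{q_\gamma}/\lambda$. All norms on the space of derivatives $\gamma'$ are equivalent. Hence $f$ is bounded by $\Lambda$ and is $\Lambda$-Lipschitz, for an integer $\Lambda=\Lambda(n,d)$.

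> **Algorithm 1: ComplementSampler$(\gamma,\lambda)$**
> 1. Split $I$ into $16\Lambda$ equal intervals. On each, set $w=\frac18\lfloor8\min f\rfloor$.
> 2. Draw $\mathfrak t\in I$ and $\mathfrak u\in[0,1/2]$ uniformly.
> 3. If $w(\mathfrak t)+\mathfrak u<f(\mathfrak t)$, output $\mathfrak t$.
> 4. Otherwise, output a sample of the step density $w/\int w$.

**Proposition 3.1.** *Algorithm 1 has cost $O(1)$ and error at most $\varepsilon$.*

*Proof.* We have $0\le f-w<1/4$, so $\int w>\int f-1/2\ge0$. There are finitely many possible $w$, each selected by a semialgebraic condition on $(\gamma,\lambda)$. Line 4 inverts a piecewise linear function. So the cost is bounded.

The output has density
$$f-w+\Big(1-\int(f-w)\Big)\frac{w}{\int w}=f+\Big(1-\int f\Big)\frac w{\int w}.$$
Its $L^1$ distance to $\varphi_\gamma=f/\int f$ is at most $2\varepsilon$, and the total variation distance is half of that. ∎

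*Proof of Theorem 1.1(1).* Take $\lambda=L(\gamma)$. It enters only through the tests in lines 1 and 3. If $L|_A$ is semialgebraic, these are fixed semialgebraic conditions on $(\gamma,\mathfrak t,\mathfrak u)$, so they are decidable at bounded cost. ∎

## 4 From samplers to differential equations

### 4.1 Equations for volumes

We use Chardin's bound [Ch]. On an irreducible affine variety of dimension $m$ and degree $\delta$, the polynomial functions of degree at most $D$ form a space of dimension at most $\delta\binom{D+m}m$.

**Lemma 4.1.** *Let $S_1,\dots,S_K\subset\mathbb R\times\mathbb R^M$ be bounded sets, each of the form $\{f_1>0,\dots,f_R>0\}$ with non-zero polynomials of degree at most $\Delta\ge1$. There is an operator of size*
$$N=K(M+2)(\Delta+1)^{R+M+1}$$
*that annihilates, as distributions, all the functions $a\mapsto\operatorname{vol}\{y:(a,y)\in S_k\}$. If the polynomials have rational coefficients, the operator can be taken rational.*

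*Proof.* Consider one of the sets. Put $F=f_1\cdots f_R$ and let $s$ be an indeterminate. The variety $\{w_if_i=1,\ 1\le i\le R\}$ is irreducible, of dimension $M+1$ and degree at most $(\Delta+1)^R$.

For a coordinate derivative $\partial$ and a polynomial $G(a,y,w)$,
$$F^{-s}\partial(GF^s)=\partial G+sG\sum_iw_i\,\partial f_i,\qquad \partial w_i=-w_i^2\,\partial f_i .$$
This raises the degree in $(a,y,w)$ by at most $\Delta$. So the expressions $F^{-s}a^i\partial_a^j\partial_y^\beta F^s$ with $i+j+|\beta|\le N$ lie in an $\mathbb R(s)$-space of dimension at most
$$(\Delta+1)^R\binom{\Delta N+M+1}{M+1}\le(\Delta+1)^{R+M+1}\binom{N+M+1}{M+1}.$$
The number of triples $(i,j,\beta)$ is $\frac{N+M+2}{M+2}\binom{N+M+1}{M+1}$, which exceeds $K$ times this bound. Hence one non-zero operator
$$Q=\sum_\beta P_\beta(s,a,\partial_a)\,\partial_y^\beta,$$
polynomial in $s$, annihilates $F^s$ for all $K$ sets. For rational data, the linear algebra takes place over $\mathbb Q(s)$.

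For real $s>N$, the function $\Phi_s=\prod_i\max(f_i,0)^s$ is $C^N$, has compact support, and satisfies $Q\Phi_s=0$. Choose $\beta$ with $P_\beta\neq0$ and $|\beta|$ minimal. Multiply by $y^\beta$ and integrate by parts in $y$. All other terms vanish, leaving
$$P_\beta\int\Phi_s\,dy=0 .$$
Paired with a test function in $a$, this identity is holomorphic in $s$, so it holds for $\operatorname{Re}s>0$. Divide $P_\beta$ by the largest possible power of $s$ and let $s\to0^+$. Dominated convergence gives the result. ∎

### 4.2 Equations for probabilities

**Proposition 4.2.** *Let $a\mapsto\gamma_a\in A$ be a continuous semialgebraic arc on a compact interval $J$. Suppose a sampler of cost $T\geq1$ has error at most $\varepsilon$ on $A$. Then there are a bounded measurable function $p$ on $J$ and a normalized operator $P$ of size $2^{O(T)}$ such that*
$$\Big|p(a)-\frac1{L(\gamma_a)}\Big|\le O(\varepsilon)\quad\text{on }J,$$
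*and $Pp=0$ as a distribution in the interior of $J$. The constants depend only on the arc.*

*Proof.* **A coin.** The integral $E(\gamma)=\int_Iq_\gamma$ is a polynomial in the coefficients. Choose $B$ with $\sqrt{q_{\gamma_a}}\le BE(\gamma_a)$ on $J\times I$. After running the sampler, draw $\mathfrak u\in[0,1]$ and accept if
$$\mathfrak t\in I\quad\text{and}\quad BE(\gamma)\,\mathfrak u<\sqrt{q_\gamma(\mathfrak t)}.$$
An exact sample is accepted with probability $\int_Iq_\gamma/(BEL)=1/(BL)$. Let $p(a)$ be $B$ times the actual acceptance probability. Then $|p-1/L|\le B\varepsilon$, and the extended tree has depth $M=T+O(1)$.

**Adding noise.** For $\delta,\eta>0$, modify the tree as follows:

- replace $\sqrt x$ by $\sqrt{|x|}$;
- add independent uniform noise in $[-\eta,\eta]$ to every value other than a draw;
- in tests, treat values of modulus at most $\delta$ as zero;
- reject on division by zero, or when a value exceeds $1/\delta$ in modulus.

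Let $p_{\delta,\eta}$ be the resulting version of $p$.

Fix $a$ and draws for which the original run is defined. For all small $\delta$, and then all small $\eta$, the noisy run follows the same path, by continuity of the operations. Dominated convergence gives
$$\lim_{\delta\to0}\limsup_{\eta\to0}\|p_{\delta,\eta}-p\|_{L^1(J)}=0.\tag{4.1}$$

**Probabilities as volumes.** In a noisy run, each value is conditionally uniform on an interval of length $2\eta$ or $1$. So the probability of an accepting path is a constant times the volume of the set of value vectors $y$ compatible with it. Pad with coordinates in $[0,1]$ so that $y\in\mathbb R^M$.

The compatible pairs $(a,y)$, with $a\in J$, form a bounded set. Each node imposes one of finitely many semialgebraic conditions, in which $\delta$, $\eta$ and the node's constant are parameters. The set is therefore described by $R=O(M)$ polynomials of degree $\Delta=O(1)$. Up to a null set, it is a disjoint union of at most $2^R$ sets as in Lemma 4.1.

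There are at most $3^M$ paths. Lemma 4.1 gives a normalized operator annihilating $p_{\delta,\eta}$, whose size $2^{O(T)}$ is independent of $\delta$ and $\eta$. Normalized operators of a given size form a compact set, so (4.1) lets us pass to the limit along a subsequence. ∎

### 4.3 Approximate solutions

We have no control on the derivatives of $p$. Integration by parts makes this unnecessary.

**Lemma 4.3.** *Let $f$ be real analytic near a compact interval $J$ centred at $0$. Let $P$ be normalized of size $N\ge2$. Suppose that $Pp=0$ in the interior of $J$ and $|p-f|\le\varepsilon$ on $J$, with $0<\varepsilon\le1$. Then, for $\mu\in\mathbb N$ and $K=N+\mu$,*
$$\max_{k\le\mu}|(Pf)^{(k)}(0)|\le K^{O(K)}\varepsilon^{1/(K+1)},$$
*with a constant depending only on $f$ and $J$.*

*Proof.* Let $\psi$ be the probability density proportional to $\max(1-a^2/\rho^2,0)^{K+1}$. Here $\rho\le\rho_0$, and $\rho_0\le1$ is fixed so that the support is interior to $J$.

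By Cauchy's estimates, $(Pf)^{(k)}(0)$ differs from $\int(Pf)^{(k)}\psi$ by at most $K^{O(K)}\rho$. If $P^*$ is the formal adjoint, then
$$\Big|\int(Pf)^{(k)}\psi\Big|=\Big|\int(f-p)\,P^*\psi^{(k)}\Big|\le K^{O(K)}\rho^{-K}\varepsilon .$$
Take $\rho=\rho_0\varepsilon^{1/(K+1)}$. ∎

## 5 The reciprocal of the length

Throughout this section, $L|_A$ is not semialgebraic.

### 5.1 Monodromy

We need three published facts.

- **Deligne** [Del, Cor. 4.2.9]. For a smooth projective family over a smooth connected complex variety, the Zariski closure of the monodromy on the cohomology of a fibre has semisimple identity component.
- **Zariski** [Di, Ch. 4]. If $Z\subset\mathbb C^k$ is a hypersurface and $x_0\notin Z$, then a generic line $\Lambda$ through $x_0$ induces a surjection $\pi_1(\Lambda\setminus Z)\to\pi_1(\mathbb C^k\setminus Z)$.
- **Jordan decomposition.** A surjection of complex linear algebraic groups maps the unipotent elements onto the unipotent elements. We apply this to Zariski closures of monodromy groups, when passing to an invariant subspace or a quotient.

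**Lemma 5.1.** *There is a semialgebraic analytic arc $a\mapsto\gamma_a\in A$, defined near $0$, with the following properties.*

1. *The function $L(a)=L(\gamma_a)$ solves a homogeneous linear differential equation over $\mathbb Q(a)$ for which $0$ is an ordinary point.*
2. *Let $Y(a)$ be the Wronskian matrix of this equation with $Y(0)=\mathrm{Id}$, and write $L=(Yv)_1$ with $v$ a constant vector. The Zariski closure of the monodromy group contains a unipotent matrix $U$ with $Uv\ne v$.*

*Proof.* **The length as a period.** Partition $A$ into finitely many Nash images of open cubes, defined over $\mathbb Q$, on which the degree and the number of distinct complex roots of $(t^2-1)q_\gamma$ are constant. Choose a cube $(0,1)^k$ on which $L$ is not semialgebraic.

On this cube the roots are algebraic analytic functions with constant multiplicities, and the real ones stay real. Write $q=m^2p$ with $m$ monic and $p$ squarefree. Then $p>0$ on $\mathbb R$. Let $r_0<r_1<\cdots$ list $\pm1$ and the roots of $m$ between them. Then
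$$L(x)=\sum_i\pm\int_{r_i(x)}^{r_{i+1}(x)}m_x\sqrt{p_x}\,dt$$
with constant signs. So $L$ is analytic on the cube. It is not algebraic, since analytic algebraic functions there are semialgebraic [BCR, §8.1]. In particular, $\deg p\ge2$.

There are a hypersurface $Z=\{f_Z=0\}$ and a connected finite étale cover $B\to\mathbb C^k\setminus Z$ on which the following are regular functions: the roots of $q$, the values $\sqrt{p(r_i)}$, and a square root of the leading coefficient of $p$. Enlarge $Z$ so that this coefficient does not vanish and the distinct roots of $(t^2-1)q$ stay distinct.

Over $B$, the affine curves $X:y^2=p(t)$, with marked points $\Sigma=\{(r_i,\sqrt{p(r_i)})\}$, form a fibre bundle. The function $L$ is the integral of $my\,dt$ over a class in $H=H_1(X,\Sigma;\mathbb C)$. So it continues analytically along all paths in $\mathbb C^k\setminus Z$, and its branches span a finite-dimensional space $V$.

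There are infinitely many branches. Otherwise their symmetric functions would be holomorphic off $Z$ and, by Lemma 2.2, bounded by a power of $2+|x|+1/|f_Z(x)|$. They would then be rational, and $L$ would be algebraic.

**A unipotent element.** The space $H$ has a $\pi_1(B)$-invariant filtration with three graded pieces. These are the span of the loops at infinity, $H_1(\overline X)$ for the smooth completion $\overline X$, and $\widetilde H_0(\Sigma)$. The action on the first and the last is trivial.

By Deligne's theorem, the identity component of the Zariski closure on $H$ is an extension of a semisimple group by a unipotent group. It is therefore generated by unipotent elements. If they all fixed the germ $L$, there would be finitely many branches. So one of them moves $L$. By Jordan decomposition, the closure of the monodromy on $V$ contains a unipotent $U_0$ with $U_0L\ne L$.

**Restriction to a line.** Move the base point slightly, to a rational point $x_0\notin Z$ of the cube where $U_0L-L$ does not vanish. Take a rational line through $x_0$ that is generic in Zariski's sense. Its monodromy group on $V$ is unchanged, and restriction to the line is equivariant. So $U_0$ induces a unipotent element that moves the restricted function $L(a)$.

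This function is the area of $\{(t,y):|t|<1,\ y>0,\ y^2<q_{\gamma_a}(t)\}$, a semialgebraic family defined over $\mathbb Q$. Lemma 4.1 gives a rational equation for it. After a small rational shift of $a$, the origin is an ordinary point. The branches of $L(a)$ span an invariant subspace of the solution space. Jordan decomposition lifts the unipotent element to the required $U$. ∎

### 5.2 No small equation is nearly satisfied

Gabrielov's estimate [Ga, Thm. 3] concerns a trajectory of a fixed polynomial vector field through a non-singular point. A polynomial of degree $D\ge2$ that is not identically zero on the trajectory vanishes at that point to order at most $D^{O(1)}$.

**Proposition 5.2.** *For the arc of Lemma 5.1 there is an integer $c$ such that every normalized operator $P$ of size $N\ge2$ satisfies*
$$\max_{k\le N^c}\big|(P(1/L))^{(k)}(0)\big|\ge e^{-N^c}.$$

*Proof.* Write $Y'=\Xi Y$. Choose $s\in\mathbb Z[a]$ with $s(0)\neq0$ such that $s\Xi$ has entries in $\mathbb Z[a]$. By induction, $Y^{(k)}=s^{-k}\Xi_kY$, where $\Xi_k$ has entries in $\mathbb Z[a]$ of degree $O(k)$. Hence there is a polynomial $R$, of degree at most $D=O(N)$, such that
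$$s^N(Yw)_1^{N+1}\,P\big(1/(Yw)_1\big)=R(a,Yw)\tag{5.1}$$
for every non-zero constant vector $w$.

**Step 1: small derivatives give small coefficients.** Among the monomials of degree at most $D$ in $a$ and the entries of $Y(a)$, choose a basis $m_1,\dots,m_\nu$ of their span as germs. Then $\nu\le N^{O(1)}$, and there are constants $h_i$ with
$$R(a,Yv)=\sum_ih_i\,m_i(a,Y).\tag{5.2}$$
The curve $(a,Y(a))$ is a trajectory of the polynomial vector field $(s,s\Xi Y)$. By Gabrielov's estimate, the matrix
$$\big(s(0)^k\,m_i^{(k)}(0)\big)_{0\le k\le\mu,\ 1\le i\le\nu}$$
has rank $\nu$ for some $\mu\le N^{O(1)}$. Its entries are integers by Leibniz's rule. They have modulus at most $e^{N^{O(1)}}$ by Cauchy's estimates.

Put $\sigma=\max_{k\le\mu}|(P(1/L))^{(k)}(0)|$. A non-zero integer minor has modulus at least $1$. So (5.1), (5.2) and Cramer's rule give
$$|h_i|\le e^{N^{O(1)}}\sigma .$$

**Step 2: moving the solution.** Identity (5.2) remains true when $Y$ is replaced by $YG$ for a monodromy matrix $G$. This is a Zariski closed condition on $G$. It therefore holds for $G=U^z=\exp(z\log U)$, for all $z\in\mathbb C$.

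Put $L_z=(YU^zv)_1$, which is a polynomial in $z$. On any fixed compact set of pairs $(a,z)$ with $a$ near $0$ and $L_z(a)\ne0$, we obtain
$$|P(1/L_z)(a)|\le e^{N^{O(1)}}\sigma.\tag{5.3}$$

**Step 3: a moving pole.** Some root of $z\mapsto L_z(a)$ depends on $a$. Otherwise $L_z=\pi(z)L$ for a polynomial $\pi$. Since the entries of the first row of $Y$ are linearly independent, this would make $v$ an eigenvector of $U$, forcing $Uv=v$.

So there are a closed disc $\mathbb D$ near $0$, an integer $e\ge1$, a radius $\rho>0$ and a holomorphic function $\zeta$ with $\zeta'\ne0$ on $\mathbb D$, such that
$$L_z(a)=(z-\zeta(a))^e\,W(a,z),$$
where $W$ does not vanish for $a\in\mathbb D$ and $|z-\zeta(a)|\le\rho$. These choices are independent of $P$ and $N$.

Write $P=\sum_jc_j(a)\partial_a^j$. For $0\le k,j\le N$, set
$$B_{kj}(a)=\frac1{2\pi\mathrm i}\oint_{|z-\zeta(a)|=\rho}(z-\zeta(a))^{e+k-1}\,\partial_a^j\frac1{L_z(a)}\,dz .$$
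The function $\partial_a^j(1/L_z)$ has a pole of order $e+j$ at $z=\zeta(a)$. Thus $B_{kj}=0$ for $k>j$, and
$$B_{jj}=e(e+1)\cdots(e+j-1)\,\frac{\zeta'(a)^j}{W(a,\zeta(a))}.$$
On $\mathbb D$, the diagonal entries have modulus at least $\exp(-O(N))$. All entries have modulus at most $N^{O(N)}$, by Cauchy's estimates. So the inverse matrix has norm at most $\exp(N^{O(1)})$.

By (5.3), $|\sum_jB_{kj}c_j|\le \exp(N^{O(1)})\sigma$ for each $k$. Hence $|c_j|\le \exp(N^{O(1)})\sigma$ on $\mathbb D$ for each $j$. But some $c_j$ is a polynomial of degree at most $N$ with a coefficient of modulus $1$. Its maximum on $\mathbb D$ is at least $\exp(-O(N))$. Therefore $\sigma\ge \exp(-N^{O(1)})$. ∎

### 5.3 The lower bound

*Proof of the lower bound in Theorem 1.1(2).* Take a sampler of cost $T$ and error $2^{-\ell}$, with $\ell$ large. Apply Proposition 4.2 to the arc of Lemma 5.1, on a small interval centred at $0$. This gives an operator of size $N=2^{O(T)}$. With $K=N+N^c$, Proposition 5.2 and Lemma 4.3 yield
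$$e^{-N^c}\le K^{O(K)}\,2^{-\ell/(K+1)}.$$
Hence $\ell\le N^{O(1)}=2^{O(T)}$. ∎

## 6 Computing the length

The upper bound in Theorem 1.1(2) follows from Proposition 3.1 and the next result.

**Theorem 6.1.** *For fixed $n,d$, there is a BSS program with square roots and finitely many real constants that, given $\gamma\in\mathcal C_{n,d}$ and $\ell\ge2$, computes $\lambda$ with $|L(\gamma)/\lambda-1|\le2^{-\ell}$ in $O(\log\ell)$ operations.*

### 6.1 Fast functions

Fix $g=\max(1,d-2)$. Let $\mathcal U$ be the set of triples $u=(q,r,\eta)$, where $q$ is squarefree of degree $2g+2$ and positive on $\mathbb R$, $r\ge2$, and $0<\eta\le1/g$. The *height* $h(u)$ is the maximum of $r$, $1/\eta$, and the moduli of the coefficients of $q$ and of the inverses of its leading coefficient and discriminant. Its sublevel sets are compact.

A function on a semialgebraic subset of $\mathcal U$ is *fast* if it is bounded by $h^{O(1)}$ and can be computed within $2^{-\ell}$ in $O(\log\ell)$ operations whenever $h(u)\le2^\ell$. We use three rules.

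1. Sums and products of fast functions are fast. So are inverses, when they are bounded by $h^{O(1)}$.
2. Semialgebraic functions bounded by $h^{O(1)}$ are fast. Indeed, Renegar [Re] approximates within $\epsilon$ the solutions of norm at most $B$ of a formula of fixed format, in $O(\log\log(3+B/\epsilon))$ operations.
3. If $f$ and $1/f$ are fast and take values in fixed sectors of angle $\pi/2$, then any fixed branch of $\log f$ is fast. This is the arithmetic-geometric mean algorithm for real and complex logarithms [Br].

### 6.2 Theta functions

Let $X$ be the compact genus $g$ curve $y^2=q(t)$, and let $R_\pm=(r,\pm\sqrt{q(r)})$. Put $t_k=(k-1)/g$. Lift the segments $\delta_0=I$ and $\delta_k=[t_k,t_k+\eta]$, $1\le k\le g$, to the sheet $y>0$.

A *marking* of $u$ consists of:

- a symplectic basis of $H_1(X,\mathbb Z)$, with normalized differentials $\omega=(\omega_1,\dots,\omega_g)$ and period matrix $\tau$;
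- a sum $W$ of $g-1$ distinct Weierstrass points, with its associated odd half-period $e$;
- for each endpoint $x$ of a $\delta_k$ and each sign, a representative $w\in\mathbb C^g$ of $e+\int_{R_\pm}^x\omega$.

The markings form a covering space of $\mathcal U$.

Let $\theta(z,\tau)=\sum_{\nu\in\mathbb Z^g}\exp(\pi\mathrm i\,\nu^T\tau\nu+2\pi\mathrm i\,\nu^Tz)$. By Riemann's theorem [Mu], the zero divisor of $x\mapsto\theta(e+\int_{R_\pm}^x\omega,\tau)$ is $R_\pm+W$. So $\theta(w,\tau)\ne0$ for all the marked $w$. Moreover,
$$\Omega_\theta=d_x\log\frac{\theta(e+\int_{R_+}^x\omega,\tau)}{\theta(e+\int_{R_-}^x\omega,\tau)}$$
is a differential whose only poles are simple, at $R_\pm$, with residues $\pm1$. We fix its determination by the representatives at the first endpoint of $\delta_0$.

**Proposition 6.2.** *The set $\mathcal U$ is a finite union of semialgebraic cells, each with a continuous marking for which all the integrals $\int_{\delta_k}\omega_i$ and $\int_{\delta_k}\Omega_\theta$ are fast.*

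*Proof.* Let $z$ range over the finite list consisting of $0$ and the vectors $w+\tau\nu$, with $w$ marked and $\nu\in\{-1,0,1\}^g$. For $b\in(\mathbb Z/2)^g$, put $\theta_j(z)=\theta(z,2^j\tau)$ and
$$\rho_{j,b}(z)=\frac{\theta_j(z+b/2)}{\theta_j(z)},\qquad \sigma_{j,b}(z)=2^{-g}\sum_{c\in(\mathbb Z/2)^g}\rho_{j,c}(z)\rho_{j,b+c}(0).$$
The duplication formula [LT] reads
$$\theta_{j+1}(z+b/2)^2=\theta_j(z)\,\theta_j(0)\,\sigma_{j,b}(z).\tag{6.1}$$
In particular, $\rho_{j+1,b}^2=\sigma_{j,b}/\sigma_{j,0}$.

Let $\epsilon_j=\max_{b,z}|\rho_{j,b}(z)-1|$. In the expansion of $\sigma_{j,b}$ around $\rho=1$, the linear terms do not depend on $b$. So if $\epsilon_j\le1/50$, then
$$|\sigma_{j,b}-1|\le3\epsilon_j,\qquad\Big|\sqrt{\sigma_{j,b}/\sigma_{j,0}}-1\Big|\le2\epsilon_j^2,\tag{6.2}$$
with the principal square root.

**Step 1: good markings exist.** By Siegel reduction [Ig, Ch. V], some basis makes $S=\operatorname{Im}\tau$ satisfy
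$$S_{ii}\ge\sqrt3/2,\qquad|S_{ik}|\le S_{ii},\qquad\nu^TS\nu\ge c_g\sum_iS_{ii}\nu_i^2,$$
with $c_g>0$. Choose every $w$ with $\operatorname{Im}w\in S[0,1]^g$. The $\nu$-th term of $\theta_j(z+b/2)$ then has modulus at most $\exp(-\pi(c_g2^j-4g)\sum_iS_{ii}\nu_i^2)$.

Hence there is $j_0=j_0(g)$ such that every $u$ has a marking with $\theta_j(z)\ne0$ and $\epsilon_j\le1/100$ for all $j\ge j_0$. Call a marking with these two properties *good*.

**Step 2: quadratic convergence.** For a good marking, the ratios $\rho_{j+1,b}$, $j\ge j_0$, are the principal square roots in (6.2). For fixed $(z,\tau)$, the difference $\theta_j(z)-1$ decays doubly exponentially in $j$. Iterating (6.1) therefore gives
$$\phi(z):=\frac{\theta_{j_0}(z)}{\theta_{j_0}(0)}=\prod_{i\ge0}\Big(\frac{\sigma_{j_0+i,0}(0)}{\sigma_{j_0+i,0}(z)}\Big)^{2^i},\qquad\theta_{j_0}(0)^{-2}=\prod_{j\ge j_0}\sigma_{j,0}(0).$$
By (6.2), $|\log\phi|<1/5$, and $|\theta_{j_0}(z)|$ is bounded below by an absolute positive constant.

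The first $k$ factors give $\phi$ within $O(2^k25^{-2^k})$. They can be evaluated in $O(k)$ operations by nested squaring. These truncations are holomorphic and uniformly bounded functions of the starting ratios, on the polydisc of radius $1/50$. So they are uniformly Lipschitz near the polydisc of radius $1/100$. Thus $\phi$ is fast wherever the ratios $\rho_{j_0,b}$ are.

**Step 3: finitely many choices suffice.** Put $\kappa=2^{j_0}$ and
$$\psi(z)=\theta_0(z)\,\theta_{j_0}(0)^{\kappa-1}/\theta_{j_0}(z)^\kappa .$$
In $\psi$ and $\rho_{j_0,b}$, the automorphy factors cancel for a congruence subgroup and a sublattice of finite index. These quotients are thus rational functions on a universal abelian variety with level structure, and their denominators vanish on algebraic divisors [Ig, Ch. V; BL, Ch. 8]. The Jacobian and the Abel–Jacobi map are algebraic. So the markings, taken modulo a sufficiently high level, form a finite semialgebraic covering $\widetilde{\mathcal U}\to\mathcal U$ on which $\psi$ and $\rho_{j_0,b}$ are semialgebraic.

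Let $G\subseteq\widetilde{\mathcal U}$ be the semialgebraic set where all $\theta_{j_0}(z)$ are non-zero and $\epsilon_{j_0}\le1/100$. A path of markings over $G$ that starts good stays good. Indeed, suppose the two conditions hold at level $j$ along the path. By (6.1) and (6.2), $\theta_{j+1}(z)\ne0$, and each $\rho_{j+1,b}$ is within $2\epsilon_j^2$ of $\pm1$. Continuity fixes the sign.

Consequently, the image $G'$ of the good markings is a union of connected components of $G$, and so is semialgebraic. It maps onto $\mathcal U$ by Step 1. It is also closed in $\widetilde{\mathcal U}$. To see this, reach a boundary point by a path in $G'$ and lift the path to good markings. The lower bound on $|\theta_{j_0}(z)|$ puts the endpoint in $G$, and hence in $G'$.

So $h$ has compact sublevel sets on $G'$. By (G), $\psi(z)^{\pm1}$ is bounded there by $h^{O(1)}$ for $z=w+\tau\nu$.

**Step 4: the integrals.** Choose a semialgebraic section of $G'\to\mathcal U$. Partition $\mathcal U$ into cells on which the section is continuous and each $\psi(w+\tau\nu)$ stays in one closed quadrant. On each cell, lift the section to continuous good markings. By §6.1 and Step 2, continuous determinations of
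$$\log\frac{\theta(z,\tau)}{\theta_{j_0}(0)}=\log\psi(z)+\kappa\log\phi(z),\qquad z=w+\tau\nu,$$
are fast. By quasi-periodicity,
$$\log\theta(w+\tau\nu,\tau)-\log\theta(w,\tau)=-\pi\mathrm i(\nu^T\tau\nu+2\nu^Tw),\tag{6.3}$$
up to a constant on the cell, which the program stores. Varying $\nu\in\{-1,0,1\}^g$ shows that $\tau$ and all the $w$ are fast.

Along any $\delta_k$, the arguments of the theta functions in $\Omega_\theta$ start and end at marked vectors plus lattice vectors. The integer coordinates of these lattice vectors are constant on the cell, by continuity. So $\int_{\delta_k}\omega$ is fast. Finally, $\int_{\delta_k}\Omega_\theta$ is an alternating sum of four logarithms of theta values, up to a constant. The term $\log\theta_{j_0}(0)$ cancels, and (6.3) holds for all $\nu\in\mathbb Z^g$, so this integral is fast too. ∎

### 6.3 Proof of Theorem 6.1

**Reduction to $\mathcal U$.** Scale $q=q_\gamma$ so that $\int_Iq=1$. Its coefficients are then bounded and $L$ is bounded below, so absolute accuracy suffices. Compute a sufficiently small $\epsilon=2^{-\Theta(\ell)}$ by repeated squaring.

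The discriminant of $q+x(1+t^{2g+2})$ is a polynomial in $x$ of degree $4g+2$, with a fixed non-zero leading coefficient. One of the points $x=\epsilon,2\epsilon,\dots,(4g+3)\epsilon$ is at distance at least $\epsilon/2$ from all its roots. Among these points, choose one where the discriminant has largest modulus, and replace $q$ by the perturbed polynomial. This changes $L$ by $O(\sqrt\epsilon)$.

For $1\le j\le2g+3$, put $r_j=1/(j\epsilon)$ and expand
$$\frac{q(t)}{\prod_j(1-j\epsilon t)}=\sum_j\frac{\lambda_j}{t-r_j},\qquad|\lambda_j|\le2^{O(\ell)}.$$
Dividing the left side by $\sqrt q$ and integrating over $I$ gives $L+O(\epsilon)$. It therefore suffices to compute
$$\int_{\delta_0}\Omega,\qquad\Omega=\frac{\sqrt{q(r)}\,dt}{(t-r)\,y},\qquad r\in\{r_j\},$$
within $2^{-m}$. Here $m=O(\ell)$ is large enough that $h(q,r,1/g)\le2^m$. By (G), $\min_Iq\ge2^{-O(m)}$.

**Removing the holomorphic part.** The differential $\Omega-\Omega_\theta$ is holomorphic. Take $\eta=2^{-\Theta(m)}$ with a sufficiently large constant. The matrix
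$$\Big(\eta^{-1}\int_{\delta_k}t^{i-1}\frac{dt}y\Big)_{1\le i,k\le g}$$
is within $2^{O(m)}\eta$ of the scaled Vandermonde matrix $(t_k^{i-1}/\sqrt{q(t_k)})$. Its inverse therefore has norm $2^{O(m)}$. So there are unique $\mu_k$, with $|\mu_k|\le2^{O(m)}/\eta$, such that
$$\int_{\delta_0}\omega_i=\sum_{k=1}^g\mu_k\int_{\delta_k}\omega_i\qquad(1\le i\le g).\tag{6.4}$$
The constants in these two bounds do not depend on the choice of $\eta$.

The $t^{i-1}dt/y$ are combinations of the $\omega_j$ whose coefficients are periods. These are bounded by $h^{O(1)}$ by Lemma 2.2. So the inverse of the matrix in (6.4) is bounded by $h^{O(1)}$. After locating the cell of $u$, we can therefore compute the $\mu_k$ to any precision $2^{-O(m)}$ in $O(\log m)$ operations, by Proposition 6.2. Now
$$\int_{\delta_0}\Omega=\int_{\delta_0}\Omega_\theta+\sum_{k=1}^g\mu_k\Big(\int_{\delta_k}\Omega-\int_{\delta_k}\Omega_\theta\Big).$$
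The integrals of $\Omega_\theta$ are fast. For $k\ge1$, replace $\int_{\delta_k}\Omega$ by $\eta$ times the integrand at $t_k$, with error $2^{O(m)}\eta^2$. The resulting total error is $2^{O(m)}\eta$, which is below $2^{-m-1}$ by the choice of $\eta$. The cost is $O(\log m)=O(\log\ell)$. ∎

### 6.4 And if the cost may be unbounded?

Rejection sampling is exact, and its cost has a geometric tail. The best possible tail is doubly exponential.

**Corollary 6.3.** *Some almost surely terminating program samples every $\gamma\in\mathcal C_{n,d}$ exactly, with $\mathbb P(\mathrm{cost}>T)\le2^{-2^{\Omega(T)}}$ for large $T$. If $A$ is a family and $L|_A$ is not semialgebraic, then every exact program for $A$ satisfies*
$$\sup_{\gamma\in A}\mathbb P(\mathrm{cost}>T)\ge2^{-2^{O(T)}}.$$

*Proof.* For the lower bound, stop the program after $T$ steps and apply Theorem 1.1.

For the upper bound, compute at bounded cost a $\lambda\ge L$ with $\varphi_\gamma-f\le1/4$, and build $w$ as in Algorithm 1. Then $0\le\varphi_\gamma-w<1/2$. So using the test $w(\mathfrak t)+\mathfrak u<\varphi_\gamma(\mathfrak t)$ in line 3 gives an exact sample. Decide this test by applying Theorem 6.1 with $\ell_i=2^{2^i}$, for $i=1,2,\dots$. After round $i$, the cost is $O(2^i)$ and the test is undecided with probability $O(2^{-\ell_i})$. ∎

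## 7 Examples

### 7.1 An elementary length without a bounded-cost exact sampler

The parabolas $\gamma_a(t)=(t,at^2/2)$, $a\in[1,2]$, have
$$L(\gamma_a)=\sqrt{1+a^2}+\frac{\operatorname{arsinh}a}a ,$$
which is not semialgebraic. They cost $\Theta(\log\ell)$, although their arc-length is elementary and their condition number in [CKT] is at most $3$. Since $\mathcal C_{n,d}$ contains them when $n,d\ge2$, this proves the last sentence of Theorem 1.1.

### 7.2 A non-elementary arc-length with one

The cubics $\gamma_a(t)=a\,(t,t^3/3)$, $a>0$, have the non-elementary arc-length $a\int\sqrt{1+t^4}\,dt$. But $L(\gamma_a)=aL(\gamma_1)$ is linear in $a$. So they have an exact sampler of bounded cost, which stores the constant $L(\gamma_1)$.

### 7.3 Pythagorean-hodograph curves

If $q_\gamma=m^2$ for a real polynomial $m$, then $L=\int_I|m|$ is semialgebraic in $\gamma$. So the family of all such curves in $\mathcal C_{n,d}$, cusps included, has an exact sampler of bounded cost.

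## 8 Conclusions

For families defined over $\mathbb Q$, exact sampling at bounded cost is possible precisely when the total length is semialgebraic. Elementarity of the arc-length is neither necessary nor sufficient. No such family has a cost strictly between bounded and $\Theta(\log\ell)$.

Our bounds count real arithmetic operations at fixed degree. We have not tracked the dependence on $d$, and we do not claim that the program of §6 is practical. The lower bound uses definability over $\mathbb Q$ in Step 1 of Proposition 5.2, and we do not know whether that assumption can be removed. Since Lemma 4.1 and the noise argument do not depend on the dimension of the sampled object, it is natural to ask whether the same lower bound holds for families of algebraic varieties with non-semialgebraic volume.

## References

- [BO] M. Ben-Or. Lower bounds for algebraic computation trees. STOC 1983.
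- [Be] I. N. Bernstein. The analytic continuation of generalized functions with respect to a parameter. *Funct. Anal. Appl.* 6 (1972).
- [Bi] G. Binyamini. Zero counting and invariant sets of differential equations. *IMRN* (2019).
- [BL] C. Birkenhake, H. Lange. *Complex Abelian Varieties*, 2nd ed. Springer, 2004.
- [BCR] J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
- [BLS] A. Bostan, P. Lairez, B. Salvy. Creative telescoping for rational functions using the Griffiths–Dwork method. ISSAC 2013.
- [Br] R. P. Brent. Multiple-precision zero-finding methods and the complexity of elementary function evaluation. arXiv:1004.3412.
- [CKT] A. Chalkis, C. Katsamaki, J. Tonelli-Cueto. On the error of random sampling: uniformly distributed random points on parametric curves. arXiv:2203.02832.
- [Ch] M. Chardin. Une majoration de la fonction de Hilbert et ses conséquences pour l'interpolation algébrique. *Bull. Soc. Math. France* 117 (1989).
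- [Del] P. Deligne. Théorie de Hodge II. *Publ. Math. IHÉS* 40 (1971).
- [Dev] L. Devroye. The acceptance-complement method revisited. arXiv:2607.21275.
- [DG] L. Devroye, C. Gravel. Random variate generation using only finitely many unbiased, independently and identically distributed random bits. arXiv:1502.02539.
- [Di] A. Dimca. *Singularities and Topology of Hypersurfaces*. Springer, 1992.
- [Du] R. Dupont. *Moyenne arithmético-géométrique, suites de Borchardt et applications*. PhD thesis, École polytechnique, 2006.
- [EK] N. D. Elkies, J. Kieffer. Fast evaluation of Riemann theta functions in any dimension. arXiv:2505.22382.
- [Ga] A. Gabrielov. Multiplicity of a zero of an analytic function on a trajectory of a vector field. arXiv:math/9702229.
- [Gr] D. Greaves. Extended one-liners for the Gamma, Poisson, and Binomial distributions. arXiv:2609.11539.
- [HS] W. A. Harris, Y. Sibuya. The reciprocals of solutions of linear ordinary differential equations. *Adv. Math.* 58 (1985).
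- [Ig] J. Igusa. *Theta Functions*. Springer, 1972.
- [Ki] J. Kieffer. Certified Newton schemes for the evaluation of low-genus theta functions. arXiv:2203.02000.
- [KP] R. A. Kronmal, A. V. Peterson. A variant of the acceptance-rejection method for computer generation of random variables. *J. Amer. Statist. Assoc.* 76 (1981).
- [LT] H. Labrande, E. Thomé. Computing theta functions in quasi-linear time in genus two and above. *LMS J. Comput. Math.* 19 (2016).
- [LMS] P. Lairez, M. Mezzarobba, M. Safey El Din. Computing the volume of compact semi-algebraic sets. ISSAC 2019; arXiv:1904.11705.
- [Li] L. Lipshitz. The diagonal of a D-finite power series is D-finite. *J. Algebra* 113 (1988).
- [Mu] D. Mumford. *Tata Lectures on Theta I, II*. Birkhäuser, 1983–84.
- [Oa] T. Oaku. Algorithms for integrals of holonomic functions over domains defined by polynomial inequalities. *J. Symbolic Comput.* 50 (2013).
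- [Re] J. Renegar. On the computational complexity of approximating solutions for real algebraic formulae. *SIAM J. Comput.* 21 (1992).
- [SF] T. Sakkalis, R. T. Farouki. Algebraically rectifiable parametric curves. *Comput. Aided Geom. Design* 10 (1993).
- [ST] B. Shapiro, G. Tahar. Plane rectifiable curves: old and new. arXiv:2605.09626.
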